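# Adaptive minimax location of jumps and sharp cusps by wavelets under a derivative envelope

Claude

*Autonomous unpublished manuscript*

## Summary

The location $\theta$ of a jump or sharp cusp is estimated from a function observed in white noise of level $\tau$. For a cusp, differentiability away from $\theta$ is shown to guarantee no convergence rate. We therefore assume a regularly varying lower bound, of index $\alpha$, for the increments on one side of $\theta$, and a regularly varying envelope, of index $\beta-1$, for the derivative. Here $0<\beta\le\alpha<1$, and the lower bound is at most a fixed fraction of the integrated envelope. A single wavelet estimate, which needs only $\tau$, attains the minimax rate on every such class, and the rate $\tau^2$ for jumps. For power bounds the rate is $\tau^{2/(2\alpha+1)}$ if $\beta=\alpha$, and $(\tau^2|\log\tau|)^{\beta(1-\alpha)/\{\alpha(1-\beta)(2\beta+1)\}}$ if $\beta<\alpha$. When the lower bound is of smaller order than the integrated envelope, we find the exact minimax constant for the error in probability, and the same estimate attains it. The upper bounds extend to an unknown finite number of separated singularities.

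*Some key words:* adaptation; convergence rate; exact constant; jump; minimax estimation; regular variation; sharp cusp; wavelet transformation; white noise.

## 1. Introduction

An abrupt change in a signal rarely has a known shape. Wang (1995) accordingly defined an $\alpha$-cusp at $\theta$ by an inequality alone: $|f(\theta+h)-f(\theta)|\ge K|h|^\alpha$ as $h$ tends to zero from at least one side. His main result, Theorem 2, concerns a function which is differentiable elsewhere. It states that the maximizer of the wavelet transformation, at a scale chosen using $\alpha$, locates $\theta$ at the rate $(\tau^2|\log\tau|^\eta)^{1/(2\alpha+1)}$ for any $\eta>1$.

Sharper results are available in several settings. Korostelev (1987) obtained the minimax rate $\tau^2$ for a jump. Raimondo (1998) removed the logarithm for a cusp of given order, and Park & Kim (2004) used boundary wavelets for the same purpose. Neumann (1997) and Goldenshluger, Tsybakov & Zeevi (2006) treated a jump blurred by a known kernel, where the prescribed shape can make faster rates possible. Goldenshluger, Juditsky, Tsybakov & Zeevi (2008) adapted in that setting to the jump size and to the smoothness of the remainder. Exact efficiency bounds are known for parametric cusp signals (Chernoyarov, Dachian & Kutoyants, 2018). In these results one exponent describes the singularity. The inequality above also admits cusps whose steepness varies from scale to scale. For these we know of no minimax theory, nor of an exact minimax constant for a cusp of unknown shape.

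We first show that some quantitative control of the derivative is indispensable. Under a regularly varying envelope we then determine the minimax rate. The exponent $1/(2\alpha+1)$ turns out to be the endpoint $\beta=\alpha$ of a two-parameter family. For power bounds, our estimate attains Raimondo's rate at this endpoint without knowing $\alpha$. For $\beta<\alpha$ the exponent is different, a logarithm is necessary, and the estimate attains the exact minimax constant without knowing any parameter of the class.

Several ingredients are borrowed. Lower confidence bounds for measures of roughness go back to Donoho (1988), and thresholds which depend on scale are as in Dümbgen & Spokoiny (2001). Hiding an extremal bump in one of many positions is the device behind the exact constants of Korostelev (1993) and Lepski & Tsybakov (2000). Mallat & Hwang (1992) followed singularities across scales, and Arias-Castro, Qiao & Zheng (2022) used recursive refinement to locate a mode of unknown sharpness.

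Section 2 describes the function classes, and Section 3 converts wavelet coefficients into lower confidence bounds for the slope. Section 4 contains the estimate and the main theorems. Discrete data are considered in Section 5 and open questions in Section 6. All theorems are proved in the Appendix.

## 2. The white noise model

We observe

$$Y(dx)=f(x)\,dx+\tau W(dx),\qquad x\in[0,1],\tag{1}$$

where $W$ is a standard Wiener process, $\tau$ is known and $\tau\to0$.

**Theorem 1.** *Let $0<\alpha<1$, let $\tilde\theta_\tau$ be any family of estimates, and let $0<\delta_\tau\to0$. There are a point $\theta\in(0,1)$ and a continuous function $f$, infinitely differentiable away from $\theta$, such that $f(x)-f(\theta)\ge|x-\theta|^\alpha/2$ on $[0,1]$ and*

$$\liminf_{\tau\to0}\mathrm{pr}(|\tilde\theta_\tau-\theta|\le\delta_\tau)=0.$$

Thus for $\alpha>0$ Theorem 2 of Wang (1995) needs a further hypothesis. Its proof bounds the wavelet transformation uniformly at points approaching $\theta$, and differentiability does not supply such a bound.

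Recall that $U$ is regularly varying at zero with index $\kappa'$ if $U(yh)/U(h)\to y^{\kappa'}$ as $h\downarrow0$, for each $y>0$. Let $M$ be positive, continuous and strictly decreasing on $(0,1]$, and regularly varying with index $\beta-1$, where $0<\beta<1$. Put $\Omega(h)=\int_0^hM(u)\,du$.

Fix $c_0\in(0,1/4)$ and let $\theta\in[c_0,1-c_0]$. We assume that $f$ is absolutely continuous on each side of $\theta$, with

$$|f'(x)|\le M(|x-\theta|)\ \text{ almost everywhere},\qquad f(\theta)\in\{f(\theta-),f(\theta+)\}.\tag{2}$$

The jump class $\mathcal F_0(K,M)$ consists of the functions satisfying (2) and $|f(\theta+)-f(\theta-)|\ge K>0$.

For cusps, let $\omega$ be positive, continuous and strictly increasing on $(0,c_0]$, and regularly varying with index $\alpha\in[\beta,1)$. Assume that $\omega\le\kappa\Omega$ on $(0,c_0]$ for some $\kappa<1$. The class $\mathcal F_1(\omega,M)$ consists of the functions satisfying (2) and, for at least one choice of sign,

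$$|f(\theta\pm h)-f(\theta)|\ge\omega(h)\qquad\text{for all }0<h\le c_0.\tag{3}$$

Its continuous members form $\mathcal F_2(\omega,M)$. The main example is given by the power bounds

$$\omega(h)=Kh^\alpha,\qquad\Omega(h)=Lh^\beta,\qquad Kc_0^{\alpha-\beta}<L.\tag{4}$$

The cusps simulated by Wang (1995) are of this type with $\beta=\alpha$. The oscillating cusp $|x-\theta|^\alpha\{2+\sin(|x-\theta|^{-c})\}$, with $0<c<\alpha$, has $\beta=\alpha-c$.

For the class $\mathcal F_p(\omega,M)$, $p=1,2$, and small $a>0$, define

$$r(a)=\Omega^{-1}(a),\qquad h(a)=\omega^{-1}\Big(\frac a{1-\alpha}\Big),\qquad\mu(a)=\frac{\alpha a}{(1-\alpha)h(a)},$$

$$\Delta(a)=M^{-1}\{\mu(a)\},\qquad E(a)=p\int_0^{r(a)}\{a-\Omega(u)\}^2\,du.$$

Let $a_\tau$ be the smallest positive root of

$$E(a)=2\tau^2\log\{2+\Delta(a)/r(a)\},\tag{5}$$

which exists for small $\tau$ by continuity, and put $\Delta_\tau=\Delta(a_\tau)$. For $\mathcal F_0(K,M)$ put $\Delta_\tau=\tau^2$.

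These quantities describe the hardest functions in the class. The narrowest spike of depth $a$ allowed by (2) has width of order $r(a)$ and energy $E(a)$. To satisfy (3) it must stand on a background of slope about $\mu(a)$, and (2) allows that slope up to distance $\Delta(a)$. Equation (5) gives the depth at which the spike becomes visible among its roughly $\Delta(a)/r(a)$ possible positions.

## 3. Wavelet transformation

A *block* of level $j\ge1$ is an interval $I=[i2^{-j-1},(i+2)2^{-j-1}]\subset[0,1]$, with $i$ an integer. Its length is $|I|=2^{-j}$. For a power of two $N\ge2$, divide $I$ into $N$ equal cells. Let $V(I,N)$ be the space of functions which vanish outside $I$, are constant on each cell and have integral zero. It is spanned by the first $N-1$ Haar wavelets of $I$. For $\psi\in V(I,N)$ write $\Psi(x)=\int_0^x\psi(u)\,du$.

For an integer $d\ge1$, let $N_d$ be the smallest power of two exceeding $d^{1/2}$, and let

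$$\lambda_d=(2d\log2)^{1/2}+3d^{1/4}.$$

The *empirical slope* of $I$ at depth $d$ is

$$S_d(I)=\sup\Big\{\int\psi\,dY-\tau\lambda_d\|\psi\|_2:\ \psi\in V(I,N_d),\ \|\Psi\|_1\le1\Big\}.$$

Let $\xi_d(I)$ be the supremum of $\int\psi\,dW$ over $\psi\in V(I,N_d)$ with $\|\psi\|_2=1$. Its square is chi-squared with $N_d-1$ degrees of freedom. By homogeneity,

$$\Big|\int\psi f\Big|\le S_d(I)\|\Psi\|_1+\tau\{\lambda_d+\xi_d(I)\}\|\psi\|_2,\qquad\psi\in V(I,N_d).\tag{6}$$

In the other direction, if $f$ is absolutely continuous on $I$ with $|f'|\le m$, then

$$S_d(I)\le m+4\tau\{\xi_d(I)-\lambda_d\}_+\,(N_d/|I|)^{3/2}.\tag{7}$$

To see this, integrate by parts to get $|\int\psi f|\le m\|\Psi\|_1$. On a cell of length $w$ where $\psi=c$, the integral of $|\Psi|$ is at least $|c|w^2/4$. Hence $\|\psi\|_2\le4w^{-3/2}\|\Psi\|_1$, and (7) follows.

By (7), a large empirical slope indicates that the block is near $\theta$. By (6), the empirical slopes near $\theta$ cannot all be small.

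## 4. Estimation

### 4·1. One jump or sharp cusp

Write $[x]_c=\max\{-c,\min(x,c)\}$. Put $J=\lceil2\log_2(1/\tau)\rceil$ and $t_0=1/2$. For $k=0,\ldots,J-1$ carry out the following steps.

*Step 1.* Let $\mathcal B_k$ consist of the blocks of level $k+d$, $1\le d\le J-k$, whose distance from $t_k$ is at most $d2^{-k}$. Give each the slope $S(I)=S_d(I)$ and the score $z(I)=\log\max\{S(I),e\}$.

*Step 2.* For $I,I'\in\mathcal B_k$ with scores $z,z'$ and at distance $D>0$, put

$$v=(z'-z)\max\Big\{1,\frac{|\log D|}{\max(z,z')}\Big\},\qquad R(I,I')=\frac D2\,(1+[v]_1).\tag{8}$$

Put $R(I,I')=0$ if $D=0$. Extend each $I$ at both ends by $\max_{I'}R(I,I')$. Let $u_k$ be the midpoint of the intersection of $[0,1]$ with all the extended blocks.

*Step 3.* Put $t_{k+1}=t_k+[u_k-t_k]_{2^{-k}}$.

The estimate is $\hat\theta=t_J$. Since $R(I,I')+R(I',I)=D$, any two extended blocks meet. They are intervals and each meets $[0,1]$, so the intersection in Step 2 is not empty. In effect each pair of blocks agrees on a point between them, nearer to the steeper one.

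**Theorem 2.** *Let $\mathcal F$ be any of the classes $\mathcal F_0(K,M)$, $\mathcal F_1(\omega,M)$ and $\mathcal F_2(\omega,M)$. For each $\gamma\in(0,1/2)$ there are constants $0<c<C<\infty$ such that*

$$\limsup_{\tau\to0}\ \sup_{f\in\mathcal F}\mathrm{pr}(|\hat\theta-\theta|>C\Delta_\tau)\le\gamma,\qquad\liminf_{\tau\to0}\ \inf_{\tilde\theta}\ \sup_{f\in\mathcal F}\mathrm{pr}(|\tilde\theta-\theta|>c\Delta_\tau)\ge\gamma.$$

*The infimum is over all estimates, including those which use knowledge of $\mathcal F$.*

The next theorem identifies the constant.

**Theorem 3.** *Let $\mathcal F=\mathcal F_p(\omega,M)$, $p=1$ or $2$, and suppose that $\omega(h)/\Omega(h)\to0$ as $h\downarrow0$, as is the case whenever $\beta<\alpha$. Then*

$$\lim_{\tau\to0}\ \sup_{f\in\mathcal F}\mathrm{pr}(|\hat\theta-\theta|>c\Delta_\tau)=0\qquad(c>1/2),$$

$$\liminf_{\tau\to0}\ \inf_{\tilde\theta}\ \sup_{f\in\mathcal F}\mathrm{pr}(|\tilde\theta-\theta|>c\Delta_\tau)\ge1/2\qquad(c<1/2).$$

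At any fixed confidence level between one half and one, the smallest error that can be guaranteed on these classes is therefore asymptotic to $\Delta_\tau/2$. Nothing is lost by not knowing $\omega$, $M$ or $p$.

For the power bounds (4), put

$$\rho=\frac{\beta(1-\alpha)}{\alpha(1-\beta)}.$$

With $r=r(a)$, direct calculation gives

$$E(a)=\frac{2p\beta^2L^2r^{2\beta+1}}{(\beta+1)(2\beta+1)},\qquad\Delta(a)=\Big(\frac{\beta L}{\alpha K}\Big)^{1/(1-\beta)}\Big\{\frac L{(1-\alpha)K}\Big\}^{\rho/\beta}r^\rho.$$

If $\beta=\alpha$, then $\rho=1$ and the logarithm in (5) is constant. The minimax rate is $\tau^{2/(2\alpha+1)}$, and $\hat\theta$ attains it for every $\alpha$ simultaneously.

If $\beta<\alpha$, the logarithm in (5) is asymptotic to $2(1-\rho)|\log\tau|/(2\beta+1)$. The exact minimax error is then

$$\frac{\Delta_\tau}2\sim\frac12\Big(\frac{\beta L}{\alpha K}\Big)^{1/(1-\beta)}\Big\{\frac L{(1-\alpha)K}\Big\}^{\rho/\beta}\Big\{\frac{2(1-\rho)(\beta+1)}{p\beta^2L^2}\,\tau^2|\log\tau|\Big\}^{\rho/(2\beta+1)}.$$

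The exponent is strictly less than $1/(2\alpha+1)$. For $\alpha=1/2$ and $\beta=1/3$, for example, it is $3/10$ rather than $1/2$.

### 4·2. Several jumps and sharp cusps

Let $\theta_1<\cdots<\theta_q$ be points of $[c_0,1-c_0]$ more than $2c_0$ apart, where $q\ge0$ is unknown. Suppose that on $[\theta_i-c_0,\theta_i+c_0]$ the function $f$ agrees with a member of a class $\mathcal F^{(i)}$ of Section 2 whose singular point is $\theta_i$. The classes may differ. Suppose also that $f$ is absolutely continuous on each component of $[0,1]\setminus\{\theta_1,\ldots,\theta_q\}$, and that $|f'|\le M_0$ outside these $q$ intervals.

Put $k_0=\lceil\log_2|\log\tau|\rceil$ and $b_\tau=2^{-k_0}$. Mark each block $I$ of level $j\in[k_0+3,J]$ for which $S_j(I)>1/b_\tau$. Link marked blocks whose distance is at most $b_\tau$, and let $\hat q$ be the number of connected groups. For each group, run Steps 1–3 from stage $k_0$, with $t_{k_0}$ the leftmost point of the group, using only blocks contained in $[t_{k_0}-b_\tau^{1/2},t_{k_0}+b_\tau^{1/2}]$. Taking the groups from left to right gives $\hat\theta_1,\ldots,\hat\theta_{\hat q}$.

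**Theorem 4.** *For fixed classes and $M_0$, we have $\mathrm{pr}(\hat q=q)\to1$ uniformly over such $f$. Each $\hat\theta_i$ satisfies the upper bound of Theorem 2 with the $\Delta_\tau$ of its own class $\mathcal F^{(i)}$. It also satisfies the upper bound of Theorem 3 if that theorem applies to $\mathcal F^{(i)}$.*

Theorems 3 and 4 of Wang (1995) give one rate for all the singularities, determined by a known upper bound on their orders. Here each is located at its own rate.

## 5. Implementation in practice

Suppose that $y_i=f(i/n)+\sigma z_i$, $i=1,\ldots,n$, with independent standard normal errors and known $\sigma$. Interpolate the normalized partial sums by independent Brownian bridges. This gives (1) with $\tau=\sigma n^{-1/2}$ and with $f$ replaced by the step function $f_n$ equal to $f(i/n)$ on $((i-1)/n,i/n]$.

For $f\in\mathcal F_2(\omega,M)$, the oscillation over each of these intervals is at most $2\Omega(1/n)$, and the oscillations sum to at most $2\Omega(1)$. Hence

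$$\|f-f_n\|_2^2\le4\Omega(1)\Omega(1/n)/n=o(\tau^2).$$

As in Brown & Low (1996), the total variation distance between the two laws tends to zero uniformly. Theorems 2 and 3 for $\mathcal F_2(\omega,M)$ therefore hold for the regression model too.

Each empirical slope is a concave maximization in $O\{(\log n)^{1/2}\}$ Haar coefficients. The estimate needs at most $O(n\log n)$ of these, and at most $O(n^2\log n)$ evaluations of (8).

## 6. Concluding remark

When $\omega$ and $\Omega$ have the same order we obtain the minimax rate but not the constant. The lower bounds use the one-sided condition (3), as in Wang's definition. If (3) is imposed on both sides the upper bounds remain valid, but we do not claim that they remain sharp. All the results are asymptotic, and the performance of the thresholds $\lambda_d$ in moderate samples has not been studied.

## Appendix

### Proofs

We use two standard Gaussian inequalities. The total variation distance between the laws of (1) under $f$ and $g$ is at most $\|f-g\|_2/\tau$. The norm of a standard normal vector of dimension at most $N$ exceeds $N^{1/2}+x$ with probability at most $e^{-x^2/2}$.

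We also use the following facts (Bingham, Goldie & Teugels, 1987, Ch. 1). Let $U$ be positive and continuous on $(0,c]$ and regularly varying at zero with index $\iota$.

- The convergence $U(yh)/U(h)\to y^\iota$ is locally uniform in $y>0$, and $\log U(h)/\log h\to\iota$.
- For each $\epsilon>0$, Potter's bound $U(yh)/U(h)\le C\max(y^{\iota-\epsilon},y^{\iota+\epsilon})$ holds whenever $h,yh\le c$.
- If $\iota\ne0$ and $U$ is strictly monotone, its inverse is regularly varying with index $1/\iota$.
- If $\iota>-1$, then $\int_0^hU\sim hU(h)/(\iota+1)$.

Some consequences are needed throughout. Dominated convergence and the concavity of $\Omega$ give

$$E(a)\sim pa^2r(a)\int_0^1(1-u^\beta)^2du,\qquad E(a)\le a^2r(a).$$

Also $E(ya)\ge y^2E(a)$ for $y\ge1$, because $(ya-\Omega)_+\ge y(a-\Omega)_+$.

Put $T(a)=\Omega\{h(a)\}/\omega\{h(a)\}\ge1$. Omitting the argument $a$, we have

$$\Omega(h)/\Omega(r)=T/(1-\alpha),\qquad M(h)/M(\Delta)\sim\beta T/\alpha.$$

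Hence $r\le h\le C\Delta$. Along a sequence $a\to0$ on which $T$ is bounded, $r$, $h$ and $\Delta$ have the same order. Along one on which $T\to\infty$, both $h/r$ and $\Delta/h$ tend to infinity.

A subscript $\tau$ denotes evaluation at $a_\tau$, and $G_\tau=\log(2+\Delta_\tau/r_\tau)$. By (5), $a_\tau$ lies between two positive powers of $\tau$, and $\tau^2\le a_\tau^2r_\tau$. Thus, for small $\tau$,

$$\tau^2\le r_\tau\le h_\tau\le C\Delta_\tau,\qquad\tau\le C\mu_\tau h_\tau^{3/2}.\tag{9}$$

For $\mathcal F_0$ we set $r_\tau=h_\tau=\tau^2$ and $\mu_\tau=\tau^{-2}$, so that (9) still holds.

We need three lemmas. The first explains the choice (8).

**Lemma 1.** *For each $\eta>0$ there is $\epsilon>0$ such that the following holds for all sufficiently large $m$. Suppose that some $I\in\mathcal B_k$ contains $\theta$ and has $S(I)\ge m$. Suppose also that $S(I')\le M\{\mathrm{dist}(\theta,I')\}+\epsilon m$ for every $I'\in\mathcal B_k$ not containing $\theta$. Then*

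$$|u_k-\theta|\le|I|+(1+\eta)M^{-1}(m)/2.$$

*Proof.* Put $\Delta=M^{-1}(m)$, and take $\epsilon\le1/30$ and $m\ge e^2$. It suffices to show that $R(I,I')\le(1+\eta)\Delta/2$ for all $I'$.

Suppose that $R(I,I')>\Delta/2$. Then $D>\Delta/2$ and $v>-1$. The latter gives $z'>z-1$, so $S(I')>m/e$. Since $D\le\mathrm{dist}(\theta,I')$, we obtain

$$M(D)\ge m/e-\epsilon m\ge m/3,\qquad S(I')\le(1+3\epsilon)M(D).$$

In particular $y=D/\Delta$ lies in a fixed compact subset of $(0,\infty)$.

If $z'\ge z$, then $v=\max\{z'-z,|\log D|(1-z/z')\}$. Otherwise $v=\min\{z'-z,|\log D|(z'/z-1)\}$. So $v$ increases with $z'$ and decreases with $z$. It is therefore at most its value at $z=\log m$ and

$$z'=\log\{(1+3\epsilon)M(D)\}=\log m-(1-\beta)\log y+\log(1+3\epsilon)+o(1).$$

As $m\to\infty$ we have $|\log D|/\log m\to1/(1-\beta)>1$. Hence $v\le-\log y+3\epsilon/(1-\beta)+o(1)$, uniformly in $y$. Finally $1+[v]_1\le e^v$, so

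$$R(I,I')\le(\Delta/2)\exp\{3\epsilon/(1-\beta)+o(1)\}.$$

Taking $\epsilon$ small completes the proof. $\square$

For each dyadic length at most $c_0$, fix a block of that length which has $\theta$ in its middle half, and call it *central*. The second lemma shows that a cusp forces a large slope on some central block.

**Lemma 2.** *For each $\eta\in(0,1/2)$ there are a power of two $N$ and a constant $A\ge1$ such that the following holds for all sufficiently small $a$. Let $f\in\mathcal F_p(\omega,M)$, $Ar(a)\le h\le c_0/16$, $m\ge0$ and $0\le\Lambda\le\{(1-\eta)E(a)\}^{1/2}$. Suppose that*

$$\Big|\int\psi f\Big|\le m\|\Psi\|_1+\Lambda\|\psi\|_2,\qquad\psi\in V(I,N),\tag{10}$$

*for every central block with $r(a)\le|I|\le16h$. Then $\omega(h)\le(1+\eta)(a+mh)$.*

*Proof.* Write $r=r(a)$ and $B=(6/\eta)^2$. Choose $N\ge112/\eta$ so large that $32Ba^2r/N\le\eta E(a)$ for all small $a$, and put $A=BN$. Take dyadic lengths $w_0\in[Br,2Br)$ and $w_1\in[8h/N,16h/N)$, so that $w_0<w_1$. Let $Q(w)$ be the half-open dyadic interval of length $w$ containing $\theta$, and let $\bar f(w)$ be the average of $f$ over it.

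We first compare $\bar f(w_0)$ with $f(\theta)$. Let $\phi(x)=\{a-\Omega(|x-\theta|)\}_+$. If $p=1$, retain $\phi$ only on one side from which $f$ is continuous at $\theta$, and set it to zero on the other. Then $\|\phi\|_2^2=E(a)$, and $|f-f(\theta)|\le a-\phi$ wherever $\phi>0$.

The central block of length $4w_0$ contains $Q(w_0)$ and the support of $\phi$. Its cells have length $w\le8Br/N$. Let $\tilde\phi$ equal the infimum of $\phi$ on each cell, and put $c=\int\tilde\phi$. At distance $u>w$ from $\theta$ on a retained side, $\tilde\phi\ge\{a-\Omega(u+w)\}_+$. Hence

$$\|\tilde\phi\|_2^2\ge E(a)-2pwa^2\ge(1-\eta)E(a)\ge\Lambda^2.$$

Moreover,

$$\Big|\int\tilde\phi f-cf(\theta)\Big|\le\int\tilde\phi\,(a-\phi)\le ca-\|\tilde\phi\|_2^2.$$

Apply (10) to $\psi=\tilde\phi-c\,1_{Q(w_0)}/w_0$, for which $|\Psi|\le c$. This gives

$$\Big|\int\tilde\phi f-c\bar f(w_0)\Big|\le4mcw_0+\Lambda\|\tilde\phi\|_2+\Lambda cw_0^{-1/2}.$$

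Adding the last two inequalities and dividing by $c$, we get

$$|\bar f(w_0)-f(\theta)|\le a+4mw_0+\Lambda w_0^{-1/2}.\tag{11}$$

Next we pass to coarser scales. By (10), the averages of $f$ over two cells of length $w$ in one of the central blocks differ by at most $m\ell+\Lambda(2/w)^{1/2}$, where $\ell$ is the distance between their centres. For dyadic $w\in[w_0,w_1)$, the two halves of $Q(2w)$ are cells of the central block of length $Nw$. Therefore $|\bar f(2w)-\bar f(w)|\le\{mw+\Lambda(2/w)^{1/2}\}/2$. Summing over $w$,

$$|\bar f(w_1)-\bar f(w_0)|\le mw_1+3\Lambda w_0^{-1/2}.\tag{12}$$

Finally, the central block of length $Nw_1$ has a cell, on the side where (3) holds, whose points are at distances between $h$ and $h+2w_1$ from $\theta$. By continuity $f-f(\theta)$ has constant sign on this cell. The average $f^*$ over it thus satisfies

$$|f^*-f(\theta)|\ge\omega(h),\qquad|f^*-\bar f(w_1)|\le m(h+2w_1)+2\Lambda w_0^{-1/2}.$$

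With (11) and (12) this yields $\omega(h)\le a+m(h+7w_1)+6\Lambda w_0^{-1/2}$. Here $7w_1\le\eta h$, and $6\Lambda w_0^{-1/2}\le\eta a$ because $\Lambda^2\le a^2r$. $\square$

**Lemma 3.** *For integers $\nu\ge1$ and $k^*\ge0$, put $d_k=\nu+\lceil(k^*-k)/2\rceil$. Let $\mathcal E$ be the event that, for all $0\le k\le k^*$ and $d\ge1$:*

*(a) $\xi_d(I)\le\lambda_{\max(d,d_k)}$ for every block of level $k+d$ at distance at most $(d+\nu)2^{-k}$ from $\theta$;*

*(b) $\xi_d(I)\le3d^{1/4}$ if $d\ge d_k$ and $I$ is a central block of level $k+d$.*

*Then $\mathrm{pr}(\mathcal E)\to1$ as $\nu\to\infty$, uniformly in $k^*$ and $\theta$.*

*Proof.* Put $d'=\max(d,d_k)\ge\nu$. For given $(k,d)$, condition (a) involves at most $Cd'2^{d'}$ blocks. Since $N_d^{1/2}\le2d^{1/4}$, each violates it with probability at most $2^{-d'}\exp(-\sqrt{d'}/2)$. Condition (b) fails with probability at most $\exp(-\sqrt{d'}/2)$. At most $2d'^2$ pairs $(k,d)$ give the same $d'$. Hence

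$$1-\mathrm{pr}(\mathcal E)\le C\sum_{d'\ge\nu}d'^3\exp(-\sqrt{d'}/2)\to0.\qquad\square$$

*Proof of Theorem 1.* Start with $H_0=[0,1]$ and $g_0=0$. Given a closed interval $H_{k-1}$ and a function $g_{k-1}$, choose $k$ disjoint nondegenerate closed intervals in the interior of $H_{k-1}$. Take $\tau_k<1/k$ so small that their closed $\delta_{\tau_k}$-neighbourhoods are disjoint. Under $g_{k-1}$, one of these neighbourhoods contains $\tilde\theta_{\tau_k}$ with probability at most $1/k$.

Choose a smooth function $\chi_k$, with $0\le\chi_k\le1$, supported in a subinterval of the corresponding interval of length at most $\min\{(\tau_k/k)^2,2^{-k/\alpha}\}$. Require that $\chi_k=1$ on some nondegenerate closed interval $H_k$. Put $g_k=g_{k-1}-2^{-k}\chi_k$.

The $H_k$ shrink to a point $\theta$, and the $g_k$ converge uniformly to a function $f$. Since $f=g_k$ outside $H_k$, it is smooth away from $\theta$. For $x\in H_{k-1}\setminus H_k$ we have $f(x)-f(\theta)\ge2^{-k}\ge|x-\theta|^\alpha/2$.

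The difference $f-g_{k-1}$ is bounded by one and vanishes outside the support of $\chi_k$, so $\|f-g_{k-1}\|_2\le\tau_k/k$. Under $f$, therefore, $\mathrm{pr}(|\tilde\theta_{\tau_k}-\theta|\le\delta_{\tau_k})\le2/k$. $\square$

*Proofs of the upper bounds in Theorems 2 and 3.*

*Choice of constants.* Fix $\gamma>0$ and $\eta\in(0,\alpha/2)$, and take $\epsilon$, $N$ and $A$ from Lemmas 1 and 2. For $\mathcal F_0$ take instead $\eta=1/4$, $N=4$ and $A=\max(1,512/K^2)$, with $\epsilon$ from Lemma 1. Choose $\nu\ge1/\eta$ so large that $\mathrm{pr}(\mathcal E)\ge1-\gamma$, $N_\nu\ge N$ and

$$(\lambda_d+3d^{1/4})^2\le2(1+\eta)\,d\log2\qquad(d\ge\nu).\tag{13}$$

Below, $C$ depends only on the class and on $\eta$, and $\tau$ is sufficiently small.

Put $x_k=2^{-k}/\Delta_\tau$. For a constant $x_*>0$ to be chosen, let $k^*$ be the largest $k$ with $x_k\ge x_*$. For the cusp classes and $0\le k\le k^*$, define

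$$a_k=(1+2\eta)\Big(1+\frac{\log_+x_k}{G_\tau}\Big)^{1/2}a_\tau,\qquad h_k=\max\{h(a_k),Ar(a_k)\},\qquad m_k=c_\eta\,\mu(a_k)\frac{h(a_k)}{h_k},$$

where $c_\eta=1-\eta/\{\alpha(1+\eta)\}>0$. These definitions give

$$(1+\eta)(a_k+m_kh_k)=a_k/(1-\alpha)\le\omega(h_k).\tag{14}$$

For $\mathcal F_0$ define $h_k=A\tau^2(1+\log_+x_k)$ and $m_k=K/(6h_k)$.

With $P_k=C(1+\log_+x_k)^C$, we have

$$h_k\le P_kh_\tau,\qquad m_k\ge\mu_\tau/P_k,\qquad M^{-1}(m_k)\le P_k\Delta_\tau.\tag{15}$$

For cusps this follows from Potter's bound, and for jumps from $M^{-1}(m)=o(1/m)$. Since $\log_+x_k\le C|\log\tau|$, the quantities $a_k$, $h_k$ and $1/m_k$ are bounded by a positive power of $\tau$, uniformly in $k$.

We shall need, for all $k\le k^*$,

$$16h_k\le2^{-k-d_k},\qquad4\tau\lambda_{d_k}(N_{d_k}2^{k+d_k})^{3/2}\le\epsilon m_k.\tag{16}$$

Put $\zeta_k=2^{k+d_k}h_\tau$. By (9) and (15), it is enough that $16P_k\zeta_k\le1$ and $Cd_k^2P_k\zeta_k^{3/2}\le\epsilon$. With $i=k^*-k$,

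$$d_k\le\nu+1+i/2,\qquad P_k\le C(2+i+\log_+x_*)^C,\qquad\zeta_k\le2^{\nu+1-i/2}\frac{h_\tau}{x_*\Delta_\tau}.$$

The geometric factor dominates the powers of $i$. Hence (16) holds provided that

$$(1+\log_+x_*)^C\,\frac{h_\tau}{x_*\Delta_\tau}\le c(\nu),\tag{17}$$

where $c(\nu)>0$ does not depend on $x_*$ or $\tau$.

*One stage.* Assume (17) and work on $\mathcal E$. We claim that, for $k\le k^*$,

$$|t_k-\theta|\le\nu2^{-k}\quad\Longrightarrow\quad|u_k-\theta|\le U_k:=16h_k+(1+\eta)M^{-1}(m_k)/2.\tag{18}$$

Under the hypothesis of (18), part (a) of Lemma 3 covers all of $\mathcal B_k$. Let $I'\in\mathcal B_k$ not contain $\theta$. If its depth is at least $d_k$, then (7) gives $S(I')\le M\{\mathrm{dist}(\theta,I')\}$. If its depth is smaller, (7) and (16) give the same bound with $\epsilon m_k$ added. By Lemma 1, it remains to find a central block in $\mathcal B_k$ with length at most $16h_k$ and slope at least $m_k$.

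Consider the central blocks with $r_\tau\le|I|\le16h_k$. By (16) their depths satisfy $d\ge d_k\ge\nu$, and by (9) their levels are at most $J$. Thus $k<J$ and they belong to $\mathcal B_k$. By (13) and part (b) of Lemma 3,

$$\tau^2\{\lambda_d+\xi_d(I)\}^2\le2(1+\eta)\tau^2\log(x_k\Delta_\tau/r_\tau).\tag{19}$$

For the cusp classes, the right side of (19) is at most

$$2(1+\eta)\tau^2(G_\tau+\log_+x_k)=\frac{1+\eta}{(1+2\eta)^2}\Big(\frac{a_k}{a_\tau}\Big)^2E(a_\tau)\le(1-\eta)E(a_k).$$

Let $m$ be the largest slope among these blocks. By (6), Lemma 2 applies with $a=a_k$ and $h=h_k$. It gives $\omega(h_k)\le(1+\eta)(a_k+mh_k)$, so $m\ge m_k$ by (14).

For $\mathcal F_0$, take the central block $I$ of length $s\in[h_k,2h_k)$. Let $\psi$ equal $-4/s$ on its first quarter, $4/s$ on its last quarter and zero elsewhere. Then

$$\|\Psi\|_1=3s/4,\qquad\|\psi\|_2^2=8/s,\qquad\Big|\int\psi f\Big|\ge K-2\Omega(s)\ge K/2.$$

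The right side of (19) is at most $4s/A$. So (6) gives $3sS(I)/4\ge K/2-(32/A)^{1/2}\ge K/4$, and $S(I)\ge m_k$. This proves (18).

*The recursion.* By (9) and (15), $U_k\le CP_k\Delta_\tau$. Hence there is $X\ge1$, depending only on the class and $\eta$, such that $U_k\le2^{-k-2}$ whenever $x_k\ge X$.

Suppose that $k\le k^*$, $x_k\ge X$ and $|t_k-\theta|\le2^{-k-1}$. Then (18) gives $|u_k-t_k|<2^{-k}$, so that

$$t_{k+1}=u_k,\qquad|t_{k+1}-\theta|\le U_k\le2^{-k-2}.\tag{20}$$

Since $|t_0-\theta|\le1/2$, induction proves (20) for all $k\le k^*$ with $x_k\ge X$. In every case Step 3 ensures that

$$|\hat\theta-t_{k^*+1}|\le2^{-k^*}\le2x_*\Delta_\tau.\tag{21}$$

For Theorem 2, choose $x_*\ge X$ so large that (17) holds, which is possible because $h_\tau\le C\Delta_\tau$. Then (20) and (21) give $|\hat\theta-\theta|\le3x_*\Delta_\tau$ on $\mathcal E$.

For Theorem 3, choose $x_*=\eta$. Now $T(a)\to\infty$, so $h_\tau/\Delta_\tau\to0$ and (17) holds for small $\tau$. Also $h_k=h(a_k)$ and $G_\tau\to\infty$. Uniformly over $k$ with $\eta\le x_k\le2X$, it follows that

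$$\frac{U_k}{\Delta_\tau}\to\frac{b_\eta}2,\qquad b_\eta=(1+\eta)\,c_\eta^{-1/(1-\beta)}(1+2\eta)^{(1-\alpha)/\{\alpha(1-\beta)\}}.$$

Here $b_\eta\to1$ as $\eta\to0$, and we take $\eta$ so small that $b_\eta<2$.

At the last $k$ with $x_k\ge X$, (20) gives

$$|t_{k+1}-\theta|\le\{b_\eta/2+o(1)\}\Delta_\tau.$$

This bound persists up to $k=k^*$. Indeed, it implies the hypothesis of (18) at the next stage, because $\Delta_\tau\le\nu2^{-k}$ for all $k\le k^*$, and each $t_{k+1}$ lies between $t_k$ and $u_k$. By (21),

$$|\hat\theta-\theta|\le\{b_\eta/2+2\eta+o(1)\}\Delta_\tau$$

on $\mathcal E$, uniformly in $f$. Both $\eta$ and $\gamma$ are arbitrarily small. $\square$

*Proof of the lower bound in Theorem 3.* We argue along any sequence $\tau\to0$ on which $T(a_\tau)\to\infty$. Fix $0<\eta<\min(1-\kappa,1/4)$ and put

$$a=(1-\eta)a_\tau,\qquad b=M^{-1}\{(1+\eta)\mu(a)\},\qquad H=[1/2,1/2+b].$$

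The ratio $b/\Delta_\tau$ has a limit, which tends to one as $\eta\to0$. Also $b/h(a)\to\infty$ and $b/r_\tau\to\infty$.

Let $g$ have derivative $g'(x)=M\{b+\mathrm{dist}(x,H)\}$. For $\theta\in H$ put $\phi_\theta(x)=\{a_\tau-\Omega(|x-\theta|)\}_+$, replaced by zero for $x>\theta$ if $p=1$. Define

$$f_\theta=g-(1-\eta)\phi_\theta.$$

We check that $f_\theta\in\mathcal F_p(\omega,M)$ for small $\tau$. We have $0\le g'(x)\le M(|x-\theta|)$ for all $x\ne\theta$. On the support of $\phi_\theta$ we have the stronger bound $g'(x)\le M(b)\le\eta M(r_\tau)\le\eta M(|x-\theta|)$. So (2) holds.

For (3) we first note that

$$\omega(u)\le a+(1+\eta/2)\mu(a)u\qquad(0<u\le c_0)\tag{22}$$

when $a$ is small. With $u=yh(a)$,

$$\frac{\omega(u)-a}{\mu(a)u}=\frac{\omega\{yh(a)\}/\omega\{h(a)\}-1+\alpha}{\alpha y}.$$

This converges locally uniformly to $(y^\alpha-1+\alpha)/(\alpha y)\le1$. It is negative for small $y$ by monotonicity, and less than one for large $y$ by Potter's bound. This proves (22).

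Now, for $0<u\le c_0$,

$$f_\theta(\theta+u)-f_\theta(\theta)\ge(1-\eta)\min\{a_\tau,\Omega(u)\}+\Omega(b+u)-\Omega(b).\tag{23}$$

Choose constants $\epsilon\in(0,1)$ and $B>1$ such that, for small $\tau$, $M\{(1+\epsilon)b\}\ge(1+\eta/2)\mu(a)$ and $\Omega(b)\le(1-\kappa)\Omega(Bb)$. The right side of (23) is at least $\omega(u)$ in each of four ranges.

- For $u\le r_\tau$, it is at least $\kappa\Omega(u)$.
- For $r_\tau<u\le\epsilon b$, it is at least $a+(1+\eta/2)\mu(a)u$, and (22) applies.
- For $\epsilon b<u\le Bb$, it is at least $\epsilon b\mu(a)=\epsilon\alpha\,\omega\{h(a)\}\,b/h(a)$. This exceeds $\omega(Bb)$ by Potter's bound, since $\alpha<1$ and $b/h(a)\to\infty$.
- For $u>Bb$, it is at least $\Omega(u)-\Omega(b)\ge\kappa\Omega(u)$.

In each of the two end intervals of $H$ of length $\eta b$, take $n=\lfloor\eta b/(2r_\tau)\rfloor$ points $\theta$ with spacing $2r_\tau$. Then $\log n\sim G_\tau\to\infty$, and the functions $\phi_\theta$ are orthogonal. For either set of points, the uniform mixture of the laws under $f_\theta$ has likelihood ratio

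$$\frac1n\sum_{i=1}^n\exp(sZ_i-s^2/2),\qquad s=(1-\eta)(2G_\tau)^{1/2},$$

with respect to the law under $g$, where the $Z_i$ are independent standard normal variables.

Put $s_0=(2\log n)^{1/2}$, so that $s_0-s\to\infty$. The terms with $Z_i>s_0$ contribute expectation $\mathrm{pr}(Z_1>s_0-s)\to0$. The remaining part has variance at most

$$n^{-1}\exp(ss_0-s^2/2)=\exp\{-(s_0-s)^2/2\}\to0.$$

So the likelihood ratio tends to one in $L^1$, and the total variation distance between the two mixtures tends to zero.

The two sets of points are at least $(1-2\eta)b$ apart. Given $c<1/2$, this exceeds $2c\Delta_\tau$ when $\eta$ and $\tau$ are small. For any estimate, the probabilities of an error greater than $c\Delta_\tau$ under the two mixtures therefore sum to at least $1-o(1)$. $\square$

*Proof of the lower bound in Theorem 2.* For $\mathcal F_0$, compare $K1(x\ge1/2)$ with $K1(x\ge1/2+c\tau^2)$. The total variation distance is at most $Kc^{1/2}$. Under one of them, any estimate has error greater than $c\tau^2/3$ with probability at least $(1-Kc^{1/2})/2$, which exceeds $\gamma$ for small $c$.

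For the cusp classes, suppose that the assertion fails for some $\gamma<1/2$. Then there are $\tau_i\to0$ and $c_i\to0$ for which the minimax probability of an error greater than $c_i\Delta_{\tau_i}$ is below $\gamma$. Passing to a subsequence, we may assume that $T(a_{\tau_i})$ either tends to infinity or is bounded. The preceding proof excludes the first case.

In the second case $\Delta_\tau\asymp r_\tau$ and $\tau^2\asymp a_\tau^2r_\tau$ along the subsequence. Let $b=cr_\tau$ with $0<c\le1-\kappa$, and put

$$f_0(x)=\kappa\,\Omega\{(x-1/2)_+\},\qquad f_1(x)=\min\big[f_0(x),\ \Omega\{(x-1/2-b)_+\}\big].$$

Both are continuous and satisfy (2), with singular points $1/2$ and $1/2+b$ respectively. Both have increments at least $\kappa\Omega$ to the right of the singular point, so they belong to $\mathcal F_2(\omega,M)\subset\mathcal F_1(\omega,M)$.

By the concavity of $\Omega$, they agree outside $[1/2,1/2+b/(1-\kappa)]$. Hence

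$$\|f_0-f_1\|_2^2\le ba_\tau^2/(1-\kappa)\le Cc\tau^2.$$

Under one of them, any estimate has error greater than $b/3$ with probability at least $\{1-(Cc)^{1/2}\}/2$. This exceeds $\gamma$ for small fixed $c$, while $b/3>c_i\Delta_{\tau_i}$ for large $i$, a contradiction. $\square$

*Proof of Theorem 4.* There are at most $2^{j+1}$ blocks of level $j$, and each has $\xi_j(I)>\lambda_j$ with probability at most $2^{-j}\exp(-j^{1/2}/2)$. With probability tending to one, therefore, $\xi_j(I)\le\lambda_j$ for all blocks of all levels $j\ge k_0$.

On this event, (7) shows that a marked block either contains some $\theta_i$ or contains points at which $|f'|>1/b_\tau$. Let $M_i$ be the envelope of $\mathcal F^{(i)}$. We have $M_i^{-1}(1/b_\tau)=o(b_\tau)$, and $1/b_\tau>M_0$ for small $\tau$. Since marked blocks have length at most $b_\tau/8$, each is contained in $[\theta_i-b_\tau/4,\theta_i+b_\tau/4]$ for some $i$.

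Now intersect with the $q$ events $\mathcal E$ used in the proof of the upper bounds, one for each $\theta_i$. Their probabilities can be made arbitrarily close to one. The argument following (19), with $k=0$, gives a central block at each $\theta_i$ whose length and reciprocal slope are bounded by a positive power of $\tau$. That block is marked. Hence there is exactly one group near each $\theta_i$, and $\hat q=q$.

The $i$th recursion starts with $|t_{k_0}-\theta_i|\le2^{-k_0-2}$, and $x_{k_0}\to\infty$. For small $\tau$, the permitted blocks lie in $[\theta_i-c_0,\theta_i+c_0]$ and include all the central blocks used in proving (18). The proofs of the upper bounds now apply, with the induction for (20) starting at $k_0$. $\square$
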